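# THE SQUARE-ROOT COST OF ONE-LAYER RECALL ON PERMUTATIONS WITH SHORT VALUE CONVOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal filter of size two, on either keys or values, lets an attention head distinguish all permutations of $L$ tokens. We show that the two placements differ sharply in the width needed to **use** this information. We study one attention layer without positional encoding, with an unrestricted readout and logarithmic precision, asked to return the successor of a query token in a permutation of the vocabulary. A key filter is known to solve this at small width. With unfiltered keys and short causal filters on values and queries, we prove that the optimal total width over all heads is $L^{1/2+o(1)}$. The **upper bound** uses a plain value delay and a Behrend-type construction. The **lower bound** holds on random permutations: width $D$ gives accuracy at most $D^2/L$, up to logarithmic factors. If the context may repeat tokens, the required worst-case width is at least nearly linear.

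## 1 INTRODUCTION

Short convolutions give attention access to token order without positional encodings. In *The Many Faces of Short Convolutions in Transformers*, Anonymous (2027, Proposition 1) prove that one head can distinguish all permutations of $L$ linearly independent embeddings using a size-two filter on keys or on values. A query filter needs size $L$. By this measure, keys and values are equally powerful.

Associative recall, the task of returning the token that followed the query, suggests otherwise. Without convolutions, a one-layer Transformer needs linear size for this task over a three-symbol alphabet (Sanford et al., 2024). A key delay removes the obstruction (Li et al., 2025; Xu et al., 2024). Li et al. also give a value-based construction, but its filter looks one token into the future. Citing their work, Anonymous (2027) conclude that keys are the only placement that gives single-layer recall.

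However, these constructions do not determine what a *causal* value filter can do. The value construction in Proposition 1 retains the entire permutation, so it already permits recall with $L$ output coordinates and $O(L)$ bits of precision. A value delay also returns the *predecessor* of the query with one coordinate. We ask how far the width can be reduced for the successor, and determine the exponent.

**Limits of value filters.** The query controls the attention weights, so the layer may compute a different summary of the context for every query. The size of one summary therefore gives no direct bound on the number of answerable queries. We instead exploit additive relations among the value vectors, which the query cannot change.

**Power of value filters.** The layer cannot select the position holding the answer, because the key at that position carries no information about its predecessor. We show that it can nevertheless cancel everything except the successors of about $\sqrt L$ tokens, one of which is the query.

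**Contributions.** For one layer with unfiltered keys, causal value and query filters of fixed size, no positional encoding, and logarithmic precision, we prove the following.

- **Lower bound.** On a random permutation, total width $D$ gives recall accuracy $O(D^2\log^3L/L)$, for any number of heads and any readout.
- **Construction.** Width $\sqrt L\,2^{O(\sqrt{\log L})}$ suffices for exact recall on every permutation, with a polynomial-time readout. Narrower versions match the accuracy bound up to a factor $L^{o(1)}$.
- **Repeated tokens.** Exact recall needs width $\Omega(L/\log L)$ when tokens other than the query may repeat.

## 2 PRELIMINARIES

We write $[L]=\{1,\dots,L\}$, with $L\ge2$, and use $\log$ for the base-two logarithm.

**Recall.** The context is a permutation $\pi=(\pi_1,\dots,\pi_L)$ of $[L]$. It is followed by a query token $a=\pi_t$, where $t\in[L-1]$. The target is $\pi_{t+1}$. As in Proposition 1 of Anonymous (2027), the query attends to the $L$ context positions.

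**The layer.** Each head assigns arbitrary query, key, and value vectors to each token. Linear projections can realize any such assignment from linearly independent embeddings. Alternatively, the embedding can be the concatenation of these vectors.

Queries and values pass through zero-padded causal filters of size at most $k$, where $k\ge2$. Unless stated otherwise, keys are unfiltered. With filtered query $\mathbf q$, a head outputs

$$
\sum_{j=1}^L\frac{\exp\langle \mathbf q,\mathbf k(\pi_j)\rangle}{\sum_{i=1}^L\exp\langle \mathbf q,\mathbf k(\pi_i)\rangle}\ \sum_{r=0}^{\min(k-1,\,j-1)}\mathbf c_r\odot \mathbf v(\pi_{j-r}).
$$

Let $z\in\mathbb R^D$ concatenate the outputs of all heads. We call $D$ the *width*. Our lower bounds place no restriction on the query and key dimensions.

**Readout and precision.** We normalize the entries of $\mathbf v(b)$ and $\mathbf c_r$ to lie in $[-1,1]$. Let $\eta$ consist of the query token and the last $k-1$ context tokens. A readout is any function $\operatorname{Read}(\eta,z)$ with values in $[L]$.

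For an integer $p\ge1$, the layer is *correct at precision $p$* on an input if $\operatorname{Read}(\eta,z')$ is the target whenever $\|z'-z\|_\infty\le2^{-p}$. Some such condition is necessary, since one exact real number can encode a permutation. The *accuracy* is the probability of being correct for independent uniform $\pi$ and $t$.

**Two easy cases.** Assign distinct unit vectors $e_b\in\mathbb R^2$ to the tokens. Take $\mathbf q=\beta e_a$, $\mathbf k(b)=e_b$, and $\mathbf v(b)=b/L$, with $\beta$ large. Delaying the keys by one position returns the successor of $a$; this is the mechanism of Li et al. (2025). Delaying the values returns its predecessor. Both use $D=1$ and $p=O(\log L)$.

## 3 VALUE CONVOLUTIONS AND RECALL

### 3.1 A quadratic limit on accuracy

**Theorem 1.** *There is an absolute constant $C$ such that every layer of Section 2 with unfiltered keys, filter size $k$, and width $D$ has accuracy at precision $p$ at most*

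$$
C\,\frac{k^2D^2\,(p+\log L)^2\log L}{L}.
$$

A proof is given in Appendix A.

**Proof outline.** We place many independent switches in the context, each exchanging two adjacent blocks. The output has about $D$ words of information, so it reveals the states of about $D$ switches. The query may influence which ones. However, additive relations among the values show that revealing a typical switch forces about $L/D$ others to be revealed. Together, these estimates give $D\gtrsim L/D$.

The second estimate is a bound on importance scores, of the kind used to sparsify codes and Cayley graphs (Khanna et al., 2024; Hsieh et al., 2025; see also Basu et al., 2025). We prove the version we need directly. The use of Hellinger distance to control information follows Bar-Yossef et al. (2004).

### 3.2 Attaining the limit

**Theorem 2.** *For every $2\le M\le L$, there is a layer of Section 2 that is correct on every permutation and every query $a\le M$ having a successor, at precision $p=\lceil3\log L\rceil+7$. Its queries and keys are unfiltered, and its value filter is a delay by one position. Its query, key, and value dimensions, summed over all heads, are at most*

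$$
\sqrt M\;2^{O(\sqrt{\log M})}\log L.
$$

*Its readout runs in time polynomial in $L$.*

A proof is given in Appendix B.

**Proof outline.** Arrange the adjacent token pairs in a table with about $\sqrt M$ rows and columns. The first token determines the row, and a hash of the second determines the column. We want the row containing the query. Attention weights can select columns, while Fourier coefficients let the layer compute sums along diagonals.

We index rows and columns by lattice points, and sort the rows onto spheres. The selected columns lie on a hyperplane parallel to the tangent plane at the desired row. The relevant diagonal sums then contain only that row. This is the geometry of Beker's (2024) skew corner-free sets, which builds on Behrend (1946). We decode the recovered row as an invertible Bloom lookup table (Goodrich & Mitzenmacher, 2011).

The query is uniform on $[L]$, so Theorem 2 gives accuracy at least $M/L$. Combining it with Theorem 1 gives the following.

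**Corollary 3.** *Fix $k\ge2$, let $L\to\infty$, and suppose $\lceil3\log L\rceil+7\le p\le L^{o(1)}$. For layers with unfiltered keys:*

1. *The minimum width that achieves any fixed accuracy in $(0,1]$ on permutations is $L^{1/2+o(1)}$.*
2. *For fixed $0<\alpha\le1/2$, the best accuracy at width at most $L^\alpha$ is $L^{2\alpha-1+o(1)}$.*

## 4 VALUE CONVOLUTIONS AND REPEATED TOKENS

The construction benefits from having many different successors, to which the query can assign different weights. With only two possible successors, this freedom disappears.

**Proposition 4.** *Suppose a layer of Section 2 with unfiltered keys is correct at precision $p$ on every context in $[L]^L$ and every query that occurs exactly once in the context and has a successor. Then $D(p+\log L)=\Omega(L/k)$.*

A proof is given in Appendix C. The key delay of Section 2 still solves these instances with $D=1$.

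## 5 DISCUSSION AND CONCLUSION

**Keys and values are not interchangeable.** At fixed filter size and logarithmic precision, the widths for exact one-layer recall are as follows.

| Filter | Task | Width |
|---|---|---|
| Key | Successor, with or without repeats of other tokens | $1$ |
| Value | Predecessor in a permutation | $1$ |
| Value and query | Successor in a permutation | $L^{1/2+o(1)}$ |
| Value and query | Successor, with repeats of other tokens | $\Omega(L/\log L)$ |

**Key filters are not necessary for recall at sublinear width.** With multiple heads, the width supplied by the value construction of Anonymous (2027) improves from $L$ to $L^{1/2+o(1)}$, and the precision becomes logarithmic. No filter of fixed size improves this exponent at that precision.

**Future work.** The construction is asymptotic, and we make no claim that training finds it. It uses many heads, and we have not bounded the size of an MLP implementing its readout. The tradeoff between head count and width remains open, as does the need for the factor $2^{O(\sqrt{\log L})}$. Theorem 1 is vacuous once $k$ reaches $\sqrt L$, so long value filters require a different argument.

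## REFERENCES

Anonymous. The many faces of short convolutions in Transformers. Under review at ICLR, 2027.

Ziv Bar-Yossef, T. S. Jayram, Ravi Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

Arpon Basu, Pravesh K. Kothari, Yang P. Liu, and Raghu Meka. Sparsifying sums of positive semidefinite matrices. arXiv:2508.08169, 2025.

Felix A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12), 1946.

Adrian Beker. Improved bounds for skew corner-free sets. arXiv:2402.19169, 2024.

Michael T. Goodrich and Michael Mitzenmacher. Invertible Bloom lookup tables. In *Allerton Conference*, 2011.

Jun-Ting Hsieh, Daniel Z. Lee, Sidhanth Mohanty, Aaron Putterman, and Rachel Yun Zhang. Sparsifying Cayley graphs on every group. Preprint, 2025.

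Sanjeev Khanna, Aaron Putterman, and Madhu Sudan. Code sparsification and its applications. In *SODA*, 2024.

Mingchen Li, Xuechen Zhang, Yixiao Huang, and Samet Oymak. On the power of convolution-augmented Transformer. In *AAAI*, 2025. arXiv:2407.05591.

Clayton Sanford, Daniel Hsu, and Matus Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.

J. Michael Steele. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 14(2), 1986.

Mingyu Xu, Wei Cheng, Bingning Wang, and Weipeng Chen. KV shifting attention enhances language modeling. arXiv:2411.19574, 2024.

## A PROOF OF THEOREM 1

**Notation.** For finitely supported random variables $X,X'$ with laws $P,P'$, write

$$
h^2(X,X')=\|\sqrt P-\sqrt{P'}\|_2^2\le2.
$$

We use three standard facts. Total variation distance is at most $h$. Relative entropy in nats is at least $h^2$. Adding independent noise with the same law to both variables cannot increase $h$. The triangle inequality in $\ell^2$ also gives, for every event $\mathcal E$,

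$$
P(\mathcal E)\le2P'(\mathcal E)+2h^2(X,X').\tag{1}
$$

We also use the Efron–Stein inequality (Steele, 1986). If $F$ is a Euclidean-valued function of independent variables, and $F_i$ is its value after independently resampling variable $i$, then

$$
\mathbb E\|F-\mathbb EF\|^2\le\tfrac12\sum_i\mathbb E\|F-F_i\|^2.
$$

The vector form follows by summing the scalar inequality over coordinates.

### A.1 Random subset sums

**Lemma 5.** *Let $Y=\sum_i\xi_ig_i$, where the $g_i$ are fixed integer vectors and the $\xi_i$ are independent Bernoulli$(\theta)$ variables, with $0<\theta\le1/2$. Let $Y^{(i)}$ omit term $i$. If $Y$ takes at most $e^B$ values, then*

$$
\sum_i h^2\big(Y^{(i)},Y^{(i)}+g_i\big)\le 2B/\theta.
$$

*Proof.* Independence gives $\sum_iI(\xi_i;Y)\le I(\xi;Y)\le B$. Fix $i$. Let $P_0,P_1$ be the laws of $Y$ given $\xi_i=0,1$, and let $P$ be the law of $Y$. Then

$$
\begin{aligned}
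I(\xi_i;Y)&=(1-\theta)\operatorname{KL}(P_0\|P)+\theta\operatorname{KL}(P_1\|P)\\
&\ge(1-\theta)\|\sqrt{P_0}-\sqrt P\|^2+\theta\|\sqrt{P_1}-\sqrt P\|^2\\
&\ge\theta(1-\theta)\|\sqrt{P_0}-\sqrt{P_1}\|^2.
\end{aligned}
$$

The last step minimizes over all vectors in place of $\sqrt P$. Sum over $i$ and use $1-\theta\ge1/2$. ∎

The next lemma assigns scores to vectors before any attention weights are chosen.

**Lemma 6.** *Let $n\ge1$, and suppose $u_0,\dots,u_n\in\mathbb Z^d$ have at most $e^B$ distinct subset sums, where $B\ge1$. There are scores $\theta_0,\dots,\theta_n\in(0,1]$ with the following properties.*

1. *They depend only on the vectors, and reordering the vectors reorders the scores in the same way.*
2. *$\sum_i\theta_i\le9B\lceil\log(n+1)\rceil$.*
3. *Suppose $\theta_0<1$. For every finitely supported random $S\in\mathbb Z^D$ and every additive map $\Phi:\mathbb Z^d\to\mathbb Z^D$, the function $\Delta(u)=h^2(S,S+\Phi u)$ satisfies*

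$$
\Delta(u_0)\le8\theta_0\sum_{i=1}^n\Delta(u_i).
$$

*Proof.* For independent Bernoulli$(\theta)$ variables $\xi_j$, put $Y_\theta^{(i)}=\sum_{j\ne i}\xi_ju_j$. Call $i$ *hidden at rate $\theta$* if

$$
h^2\big(Y_\theta^{(i)},Y_\theta^{(i)}+u_i\big)\le1/4.
$$

By Lemma 5, at most $8B/\theta$ indices fail to be hidden at any rate $\theta\le1/2$.

Let $J=\lceil\log(n+1)\rceil$. Define $\theta_i$ as the smallest rate in $\{2^{-1},\dots,2^{-J}\}$ at which $i$ is hidden, and set $\theta_i=1$ if there is none. Property 1 is immediate. Moreover,

$$
\theta_i=2^{-J}+\sum_{j=1}^J2^{-j}\,\mathbf 1[\theta_i>2^{-j}].
$$

If $\theta_i>2^{-j}$, then $i$ is not hidden at rate $2^{-j}$. Hence $\sum_i\theta_i\le1+8BJ\le9BJ$.

For property 3, let $F(u)$ be the square root of the law of $S+\Phi u$. Translation invariance gives

$$
\|F(u'+u)-F(u')\|^2=\Delta(u)\quad\text{for all }u,u'.
$$

Put $Y=Y^{(0)}_{\theta_0}$. Resampling a bit changes it with probability $2\theta_0(1-\theta_0)$, so Efron–Stein gives

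$$
V:=\mathbb E\|F(Y)-\mathbb EF(Y)\|^2\le\theta_0\sum_{i=1}^n\Delta(u_i).
$$

Since index $0$ is hidden at rate $\theta_0$, the total variation distance between $Y$ and $Y+u_0$ is at most $1/2$. We can therefore couple two copies $Y',Y''$ of $Y$ so that $Y'=Y''+u_0$ with probability at least $1/2$. It follows that

$$
\tfrac12\Delta(u_0)\le\mathbb E\|F(Y')-F(Y'')\|^2\le4V.\qquad∎
$$

Lemma 6 applies one map to all the vectors. In a permutation, each value meets the attention weights of a different successor. A random matching bridges this difference.

**Lemma 7.** *Let $u_i,\theta_i$ be as in Lemma 6, and let $\Phi_0,\dots,\Phi_n:\mathbb Z^d\to\mathbb Z^D$ be additive. For a permutation $\rho$ of $\{0,\dots,n\}$, put*

$$
S_\rho=\sum_{i=1}^n\xi_i\Phi_{\rho(i)}u_i,
$$

*with independent fair bits $\xi_i$. Suppose each $S_\rho$ takes at most $e^{B'}$ values, where $B'\ge1$. For uniform $\rho$,*

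$$
\mathbb E_\rho\,h^2\big(S_\rho,S_\rho+\Phi_{\rho(0)}u_0\big)\le32\theta_0B',
$$

*where each distance is computed with $\rho$ fixed.*

*Proof.* If $\theta_0=1$, use $h^2\le2$. Otherwise, let $S_\rho^{(i)}$ omit term $i$. Applying Lemma 6 and then removing this independent term gives

$$
h^2\big(S_\rho,S_\rho+\Phi_{\rho(0)}u_0\big)\le8\theta_0\sum_{i=1}^nh^2\big(S_\rho^{(i)},S_\rho^{(i)}+\Phi_{\rho(0)}u_i\big).
$$

Exchanging $\rho(0)$ and $\rho(i)$ preserves both the distribution of $\rho$ and the sum $S_\rho^{(i)}$. In expectation, we may thus replace $\Phi_{\rho(0)}$ by $\Phi_{\rho(i)}$ in summand $i$. Lemma 5 with $\theta=1/2$ bounds the resulting sum by $4B'$. ∎

### A.2 Application to attention

Put $\ell=k-1$. We may assume $L\ge38\ell$, since otherwise the claimed bound exceeds one for a suitable $C$.

**Rounding.** Keys are unfiltered, so each softmax denominator depends only on $\eta$. Combining attention weights with filter coefficients, we can write

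$$
z=\sum_{j=1}^L\sum_{r=0}^{\min(\ell,j-1)}w_{\eta,r}(\pi_j)\odot v(\pi_{j-r}),\tag{2}
$$

where all vectors lie in $[-1,1]^D$. The map $v$ does not depend on $\eta$.

Let $Q=2^pkL$. Round $Qw$ and $Qv$ to the nearest integer vectors $\hat w,\hat v$, and let $\hat z$ be the corresponding sum in (2). Each product changes by at most $1/Q$ after rescaling, so

$$
\|\hat z/Q^2-z\|_\infty\le kL/Q=2^{-p}.
$$

Each coordinate of $\hat z$ takes at most $e^\Lambda$ values, where

$$
\Lambda=\ln(2kLQ^2+1)=O(p+\log L).
$$

For uniform $\pi$ and query $\pi_t$, define

$$
\gamma(t,s)=\Pr\big[\operatorname{Read}(\eta,\hat z/Q^2)=\pi_s\big].
$$

Then $\sum_s\gamma(t,s)=1$, and the accuracy is at most the average of $\gamma(t,t+1)$ over $t$.

**Switches.** A *switch* consists of three cuts in the context. Turning it on exchanges the two blocks between the cuts. Let $A_1,A_2,A_3$ be the length-$\ell$ segments immediately before its cuts, and $C_1,C_2,C_3$ those immediately after. We require these six segments to be disjoint. Turning the switch on changes the junctions as follows:

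$$
A_1C_1,\ A_2C_2,\ A_3C_3\quad\longmapsto\quad A_1C_2,\ A_3C_1,\ A_2C_3.\tag{3}
$$

Fix integers $t,y$ with

$$
\ell\le t\le L-6\ell,\qquad 2\ell\le y\le L-t-4\ell.
$$

Switch $0$ cuts after positions $t$, $t+2\ell$, and $t+2\ell+y$. Outside its six segments and the last $\ell$ positions, there are $L-7\ell$ positions in at most three intervals. Pack as many disjoint intervals of length $6\ell$ into these as possible, and let $n$ be their number. Then

$$
n\ge\frac{L-7\ell}{6\ell}-3\ge1,\qquad n+1\ge\frac{L}{12\ell}.
$$

In each packed interval, place a switch with cuts after its first $\ell$, $3\ell$, and $5\ell$ positions. These are switches $1,\dots,n$.

For $\xi\in\{0,1\}^{n+1}$, obtain $\pi^\xi$ by turning on the switches with $\xi_i=1$, applying switch $0$ last. For fixed $\xi$, this is a fixed permutation of positions, so $\pi^\xi$ is uniform. Position $t$ and the last $\ell$ positions never move, so $\eta$ does not depend on $\xi$. The token $\pi_{t+1}$ ends at position $t+1$ if $\xi_0=0$, and at position $t+y+1$ if $\xi_0=1$.

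**Additivity.** The switches reorder the pieces between cuts, and every interior piece has length at least $2\ell$. Each pair of positions in (2) therefore lies within one piece or crosses exactly one junction. Contributions within pieces do not change. A junction $AC$ contributes

$$
\sum_{s=1}^{\ell}\sum_{r=s}^{\ell}\hat w_{\eta,r}(C[s])\odot\hat v(A[\ell+s-r])
$$

to $\hat z$. This expression is additive in the value vectors of $A$.

Let $u_i\in\mathbb Z^{3\ell D}$ concatenate the vectors $\hat v$ of the tokens in the three $A$-segments of switch $i$. By (3),

$$
\hat z(\pi^\xi)=\hat z(\pi)+\sum_{i=0}^n\xi_i\Phi_iu_i.\tag{4}
$$

Here $\Phi_i$ is an additive map determined by $\eta$ and the triple $(C_1,C_2,C_3)$ of switch $i$, through the same formula for every $i$.

The $u_i$ have at most $(2LQ+1)^{3\ell D}\le e^{3\ell D\Lambda}$ subset sums. For every fixed $\pi$, equation (4) shows that

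$$
S=\sum_{i=1}^n\xi_i\Phi_iu_i
$$

takes at most $e^{D\Lambda}$ values.

**Hiding the query's switch.** Let $\xi_1,\dots,\xi_n$ be independent fair bits, and put $H(\pi)=h^2(S,S+\Phi_0u_0)$, computed with $\pi$ fixed.

Condition on the tokens at all positions outside the $C$-segments, and on the unordered set of triples $(C_1,C_2,C_3)$. This fixes $\eta$ and all the $u_i$. The triples are assigned uniformly to the switches. Lemma 7 bounds the conditional expectation of $H(\pi)$ by $32\theta_0D\Lambda$.

Without this conditioning, $u_0,\dots,u_n$ are exchangeable, because $\hat v$ does not depend on the query. Properties 1 and 2 of Lemma 6 give

$$
\mathbb E\theta_0\le\frac{27\ell D\Lambda\lceil\log L\rceil}{n+1}.
$$

Consequently,

$$
\mathbb EH(\pi)\le\delta:=\frac{32\cdot27\cdot12\;\ell^2D^2\Lambda^2\lceil\log L\rceil}{L}.
$$

**Bounding the accuracy.** For fixed $\pi$, apply (1) to the event that the readout returns the token $\pi_{t+1}$, comparing $\xi_0=0$ with $\xi_0=1$. Averaging over $\pi$ gives

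$$
\gamma(t,t+1)\le2\gamma(t,t+y+1)+2\delta.
$$

Now average over the $L-t-6\ell+1$ choices of $y$, and use $\sum_s\gamma(t,s)=1$:

$$
\gamma(t,t+1)\le\frac{2}{L-t-6\ell+1}+2\delta.
$$

At most $7\ell$ values of $t$ were excluded. The accuracy is therefore at most

$$
\frac{7\ell+2(1+\ln L)}{L-1}+2\delta,
$$

which proves Theorem 1. ∎

## B PROOF OF THEOREM 2

**Notation.** Set

$$
K=\lceil\sqrt M\rceil,\quad d=\lceil\sqrt{\log M}\rceil,\quad m=\lceil(16K)^{1/d}\rceil,\quad E=dm^2,\quad R=\lceil2\log L\rceil.
$$

Let $\Omega=\{0,\dots,m-1\}^d$. Then

$$
|\Omega|\ge16K,\qquad(2m)^d\le16K\cdot4^d,\qquad E=2^{O(\sqrt{\log M})}.\tag{5}
$$

All inner products of points in $\Omega$ lie in $\{0,\dots,E-1\}$. Choose a map $g:[M]\to\Omega$ with at most $K$ tokens in each fiber.

For a context $\pi$ and query $a\le M$, put $x=g(a)$ and

$$
\mathcal P=\{(\pi_{j-1},\pi_j):2\le j\le L,\ \pi_{j-1}\le M\},\qquad
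\mathcal P_x=\{(b,c)\in\mathcal P:g(b)=x\}.
$$

The set $\mathcal P_x$ contains at most $K$ pairs, with distinct second entries. One of them is the query and its successor, so it suffices to recover $\mathcal P_x$.

**Hashing.** There are maps $\kappa_1,\dots,\kappa_R:[L]\to\Omega$ with the following property. For every nonempty $U\subseteq[L]$ with $|U|\le K$, some $\kappa_r$ sends exactly one element of $U$ to some point.

To see this, choose the maps independently at random and fix $U$ of size $s\le K$. Expose the images under one map in order. If no element is alone, at least $s/2$ elements land on a previously used point. Each does so with conditional probability at most $1/16$, so this has probability at most $2^s16^{-s/2}=2^{-s}$. A union bound gives total failure probability at most

$$
\sum_{s=1}^KL^s2^{-Rs}\le\sum_{s=1}^KL^{-s}<1.
$$

Fix maps with the stated property.

**Decoding from bucket sums.** Suppose the readout knows

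$$
\sum_{(b,c)\in\mathcal P_x:\ \kappa_r(c)=y}b^\mu c^\nu\tag{6}
$$

for every $r\in[R]$, $y\in\Omega$, and $(\mu,\nu)\in\{(0,0),(1,0),(0,1)\}$.

The first sum counts the pairs in bucket $(r,y)$. By the hashing property, some bucket has count one. Its other two sums reveal a pair $(b,c)$. Subtract this pair from all its buckets and repeat. The hashing property applies to every nonempty remaining set, so this recovers $\mathcal P_x$.

**Isolating the query's row.** Fix $r,\mu,\nu$. For $\tau\in\{0,\dots,2m-1\}^d$ and $\lambda,s\in\{0,\dots,E-1\}$, define

$$
T(\tau,\lambda,s)=\sum_{(b,c)\in\mathcal P}b^\mu c^\nu\,
\mathbf 1[g(b)+\kappa_r(c)=\tau]\,
\mathbf 1[\langle x,\kappa_r(c)\rangle=\lambda]\,
\mathbf 1[\|g(b)\|^2=s].
$$

We claim that (6) equals $T(x+y,\langle x,y\rangle,\|x\|^2)$. A pair with $g(b)=x'$ and $\kappa_r(c)=y'$ contributes to this entry exactly when

$$
x'+y'=x+y,\qquad\langle x,y'\rangle=\langle x,y\rangle,\qquad\|x'\|^2=\|x\|^2.
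$$

As in Beker (2024), the first two conditions give $\langle x,x'\rangle=\|x\|^2$. The third then gives $\|x'-x\|^2=0$. Thus the conditions hold exactly when $x'=x$ and $y'=y$, proving the claim.

**Computing the table by attention.** Let $\zeta$ be a primitive $2m$-th root of unity. For $\omega\in\{0,\dots,2m-1\}^d$, write $\chi_\omega(\tau)=\zeta^{\langle\omega,\tau\rangle}$. Define

$$
V_s(b)=b^\mu\chi_\omega(g(b))\,\mathbf 1[\|g(b)\|^2=s]\quad\text{for }b\le M,
$$

and $V_s(b)=0$ for $b>M$. The Fourier transform of $T$ in its first argument is

$$
\widehat T(\omega,\lambda,s)=\sum_\tau\chi_\omega(\tau)T(\tau,\lambda,s)
=\sum_{(b,c)\in\mathcal P}c^\nu\chi_\omega(\kappa_r(c))\,\mathbf 1[\langle x,\kappa_r(c)\rangle=\lambda]\;V_s(b).
$$

The factor $V_s(b)$ depends only on the preceding token. The remaining factor depends only on the query and the current token. To make the latter nonnegative, put

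$$
\alpha_0(c)=2,\qquad
\alpha_1(c)=2+\operatorname{Re}\chi_\omega(\kappa_r(c)),\qquad
\alpha_2(c)=2+\operatorname{Im}\chi_\omega(\kappa_r(c)).
$$

These numbers lie in $[1,3]$. With

$$
O_j(s)=\sum_{(b,c)\in\mathcal P}c^\nu\alpha_j(c)\,\mathbf 1[\langle x,\kappa_r(c)\rangle=\lambda]\,V_s(b),
$$

we have

$$
\widehat T(\omega,\lambda,s)=\big(O_1(s)-O_0(s)\big)+\mathrm i\big(O_2(s)-O_0(s)\big).\tag{7}
$$

Use one head for each choice of $r$, $(\mu,\nu)$, $\omega$, $\lambda$, and $j$. Its value vector at token $b$ lists the real and imaginary parts of $V_s(b)/L$ for all $s$. These $2E$ entries lie in $[-1,1]$. Its value filter is $\mathbf c_0=\mathbf 0$, $\mathbf c_1=\mathbf 1$. Its logit at token $c$ is

$$
\ln\big(c^\nu\alpha_j(c)\big)-(p\ln2)\big(\langle x,\kappa_r(c)\rangle-\lambda\big)^2.
$$

For a fixed head, this is a polynomial of degree at most two in $x$, with coefficients depending only on $c$. It is therefore the inner product of the query vector $(x,1)\otimes(x,1)$ with an unfiltered key of dimension $(d+1)^2$. Query vectors for tokens above $M$ are arbitrary.

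**Precision.** The softmax denominator $Z$ of a head is at most $3L^2$. It is a sum over the whole vocabulary, so the readout can compute it from $a$.

Multiply the head's output by $LZ$. Each resulting coordinate estimates the real or imaginary part of $O_j(s)$, with two sources of error:

- A token with $\langle x,\kappa_r(c)\rangle\ne\lambda$ has unnormalized weight at most $3L2^{-p}$. Since $|V_s(b)|\le L$, all such tokens together contribute at most $3L^32^{-p}$.
- The allowed output perturbation contributes at most $LZ2^{-p}\le3L^32^{-p}$.

Each complex number $O_j(s)$ is thus known to within $12L^32^{-p}$. By (7), each Fourier coefficient is known to within

$$
48L^32^{-p}\le3/8.
$$

Fourier inversion averages these coefficients against numbers of modulus one, so it does not increase the error. The entries of $T$ are integers, and rounding recovers them exactly. The readout then obtains (6) and decodes $\mathcal P_x$. All these steps take time polynomial in $L$.

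**Width.** There are $9RE(2m)^d$ heads. Each has value dimension $2E$ and query and key dimensions $(d+1)^2$. By (5), the sum of all these dimensions is at most $\sqrt M\,2^{O(\sqrt{\log M})}\log L$. ∎

## C PROOF OF PROPOSITION 4

We may assume that $L/k$ exceeds a sufficiently large constant. Put $\ell=k-1$ and $n=\lfloor(L-\ell)/(k+1)\rfloor$. Choose distinct tokens $b_1,\dots,b_n,\mathsf 0,\mathsf 1,\#$. For $y\in\{\mathsf 0,\mathsf 1\}^n$, consider the context

$$
\#^\ell\ b_1y_1\#^\ell\ b_2y_2\#^\ell\ \cdots\ b_ny_n\#^\ell,
$$

padded to length $L$ with $\#$. Let $|y|$ count the occurrences of $\mathsf 1$.

Fix a query $b_q$ and a head. The filtered query does not depend on $y$. Write $W(c)$ for the unnormalized attention weight of token $c$. The denominator $Z$ depends on $y$ only through $|y|$.

Within distance $\ell$ of $y_i$, the only other tokens are $b_i$ and fillers, in the same arrangement for every $i$. Hence the head's output is a vector depending only on $q$ and $|y|$, plus

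$$
\frac{W(\mathsf 1)-W(\mathsf 0)}{Z}\;\mathbf c_1\odot\sum_{i:\,y_i=\mathsf 1}\mathbf v(b_i).
$$

If $0<|y|<n$, the scalar coefficient has absolute value at most one. Concatenate the sums $\sum_{i:y_i=\mathsf 1}\mathbf v(b_i)$ over all heads to obtain $G(y)\in[-n,n]^D$. This vector does not depend on the query.

Suppose $y\ne y'$ satisfy $|y|=|y'|$ and $\|G(y)-G(y')\|_\infty\le2^{-p}$. Then $0<|y|<n$, so their outputs are within $2^{-p}$ for every query $b_q$. Choosing $q$ with $y_q\ne y'_q$ contradicts correctness at precision $p$.

Partitioning $[-n,n]^D$ into cubes of side $2^{-p}$ therefore gives

$$
2^n\le(n+1)\big(2^{p+1}n+1\big)^D.
$$

Taking logarithms yields $D(p+\log L)=\Omega(L/k)$. ∎
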